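# Sparse Action-Dependent Policies beyond Treewidth: Exact Expressiveness and Optimal In-Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Auto-regressive policies can generate any correlation among cooperating agents, but each agent must read the actions of all its predecessors. Sparse action dependency graphs (ADGs) are known to lose nothing when they contain a chordal completion of the coordination graph (CG). This requires in-degree at least the treewidth. We show that the requirement disappears for policies that explore. If every action keeps a constant probability given the actions of the other agents, then *any* ADG that gives each of the $n$ agents $\Theta(\log n)$ parents reproduces the value of the policy *exactly*, for all CG-structured objectives at once. For CGs of edge density $d$, one fixed ADG of in-degree $O(\log d+\log\log n)$ suffices, and both terms are necessary in the worst case. On grids, constant in-degree suffices. Without any exploration assumption, $\Theta(\log\log n)$ parents are necessary and sufficient for a small constant error on all CGs.

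## 1 INTRODUCTION

Cooperative multi-agent reinforcement learning (MARL) needs correlated randomization when a team must satisfy constraints, balance several objectives, or hedge against an adversary [Altman, 1999, Celli and Gatti, 2018]. Independent policies cannot provide it. Auto-regressive policies represent every joint distribution [Fu et al., 2022], but the last agent reads $n-1$ actions and execution takes $n$ rounds.

Ding et al. [2026] describe the policies between these extremes by an action dependency graph (ADG). They call an ADG compatible with a coordination graph (CG) if it contains a suitably oriented chordal completion of the CG, and prove that locally optimal policies on such an ADG are globally optimal. By the junction tree argument, a compatible ADG also reproduces the value of every stochastic policy. Its in-degree, however, is at least the treewidth. This is $\sqrt n$ on a road grid and linear in $n$ on sparse expanders. Building it also requires knowing the CG.

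This leaves a basic question: how many parents does an ADG need in order to achieve everything that the dense ADG achieves?

We answer it up to constant factors in the worst case. Call a policy $\delta$-exploring if each agent, given all other actions, plays uniformly with probability at least $\delta$. The table gives the least in-degree at which one ADG reproduces all such policies exactly, with two actions per agent.

| CG on $n$ agents | $\delta=0$ | small fixed $\delta>0$ |
|---|---|---|
| square grid | $\sqrt n$ | $\Theta(1)$ |
| worst CG of bounded edge density | $\Theta(n)$ | $\Theta(\log\log n)$ |
| worst CG of edge density $d\ge2$ | $\Theta(n)$ | $\Theta(\log d+\log\log n)$ |
| complete graph | $n-1$ | $\Theta(\log n)$ |

Our contributions are the following.

(i) We prove that with logarithmically many parents, the choice of parents is irrelevant to expressiveness. A randomized polynomial-time algorithm converts a dense policy into an equivalent sparse one.

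(ii) We show that in-degree and depth $O(\log d+\log\log n)$ suffice, on an ADG that uses no information about the CG except $n$ and $d$.

(iii) We prove matching lower bounds, and show that compatibility is necessary when $\delta=0$.

These results concern what sparse policies can achieve and how to obtain them from dense ones. They do not assert that local policy improvement finds them.

## 2 RELATED WORK

**Action-dependent policy.** Expressiveness is a main motivation for auto-regressive policies [Fu et al., 2022], Bayesian network policies [Chen and Zhang, 2023], and learned action co-dependencies [Gupta et al., 2026]. The closest work is Ding et al. [2026], whose guarantees need in-degree at least the treewidth. For linear quadratic regulation, Liu et al. [2026] synthesize optimal action-dependent controllers under the assumption that the centralized optimum is representable.

**Coordination graph.** Under a CG [Guestrin et al., 2002], expected values depend only on vertex and edge marginals. Kakade et al. [2003] use the analogous fact to replace a correlated equilibrium of a graphical game by a Markov network. Converting a Markov network into a Bayesian network in the standard way costs its treewidth [Koller and Friedman, 2009]. Tractable subfamilies are usually treated as nonconvex inner approximations of the marginal polytope [Wainwright and Jordan, 2008]. We show that very sparse Bayesian networks cover all of its points that come from exploring distributions. We know of no earlier result of this kind.

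**Small sample spaces.** Our proofs borrow several ideas. Sampling gives approximate mixed strategies of logarithmic support [Althöfer, 1994, Lipton and Young, 1994]. Marginal constraints can be met exactly on a support of polynomial size [Koller and Megiddo, 1994], and moments can be matched by reweighting a random sample [Deville and Särndal, 1992, Hayakawa et al., 2023]. Observed actions serve as a correlation device in repeated games [Lehrer, 1991]. Our $\log\log n$ lower bound uses the long code test of Bellare et al. [1998].

## 3 PRELIMINARY

Consider a multi-agent Markov decision process $\langle\mathcal N,\mathcal S,\mathcal A,P,r,\gamma\rangle$. Here $\mathcal N=\{1,\dots,n\}$, the state space $\mathcal S$ is finite, $\mathcal A=\{0,\dots,q-1\}^n$ with $n,q\ge2$, and $\gamma\in[0,1)$. A policy $\pi$ assigns a distribution $\pi(\cdot|s)$ on $\mathcal A$ to each state. Its value $V^\pi$ is the unique fixed point of the $\gamma$-contraction

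$$\mathcal T_\pi V(s)=\mathbb E_{a\sim\pi(\cdot|s)}\Big[r(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s')\Big].$$

We write $Q^\pi(s,a)$ for the bracket evaluated at $V=V^\pi$.

### 3.1 COORDINATION GRAPH

**Definition 3.1** (Coordination Graph). An undirected graph $G_c=(\mathcal N,\mathcal E_c)$ is a CG of $Q^\pi$ if

$$Q^\pi(s,a)=\sum_{i\in\mathcal N}Q_i^\pi(s,a_i)+\sum_{(i,j)\in\mathcal E_c}Q_{ij}^\pi(s,a_i,a_j).\tag{1}$$

For example, (1) holds for every $\pi$ if $r(s,\cdot)$ and all $P(s'|s,\cdot)$ have this form. Let $\|Q^\pi\|_c$ be the sum of the ranges (maximum minus minimum over actions) of the terms in (1), maximized over $s$.

We call $G_c$ *$d$-sparse* if its edges can be oriented with all out-degrees at most $d$. This is the notion of edge density used above. Grids are 2-sparse and planar graphs are 3-sparse.

### 3.2 NOTATIONS

For $T\subseteq\mathcal N$, the vector $a_T$ lists the actions of $T$, and $a_{-T}$ lists the others. $N_d(i)$ is the parent set of $i$ in a directed graph $G_d$. The in-degree of $G_d$ is $\max_i|N_d(i)|$. The letter $C$ denotes a sufficiently large absolute constant. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

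## 4 ADG WITH EXPRESSIVENESS GUARANTEE

### 4.1 LOSSLESS ACTION DEPENDENCY GRAPH

An ADG is a directed acyclic graph $G_d$ on $\mathcal N$. We number the agents in a topological order. A *$G_d$-distribution* has the form $\nu(a)=\prod_i\nu_i(a_i|a_{N_d(i)})$, and a *$G_d$-policy* uses one in each state. The agents randomize privately and share no random seed.

**Definition 4.1** (Exploring). Let $\delta\in[0,1]$. A distribution $\mu$ on $\mathcal A$ is $\delta$-exploring if

$$\mu(b,a_{-i})\ge\frac{\delta}{q}\sum_{b'}\mu(b',a_{-i})\qquad\text{for all }i,\ b,\ a_{-i}.$$

A policy is $\delta$-exploring if this holds in every state.

Any distribution becomes $\delta$-exploring if, after sampling, each action is independently replaced by a uniform one with probability $\delta$. A Boltzmann policy $\pi\propto e^{Q}$ is $e^{-\beta}$-exploring if one agent can change $Q$ by at most $\beta$. Exploring policies can have strong correlations at all distances.

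**Definition 4.2** (Lossless ADG). $G_d$ is $\delta$-lossless for $G_c$ if every $\delta$-exploring distribution has the same marginals, on all vertices and edges of $G_c$, as some $G_d$-distribution. The least in-degree of such an ADG, over all agent orders, is denoted $\kappa_\delta(G_c)$.

### 4.2 MAX-MIN POLYMATRIX GAME

Let two agents face the $q$ rewards $r^b(a)=\mathbf 1[a_1=a_2=b]$, and let them maximize the smallest expected reward. Independent policies $p,p'$ achieve at most $1/q^2$, since $\sum_b\sqrt{p_bp'_b}\le1$. If agent 2 copies a uniform action of agent 1, they achieve $1/q$.

Now suppose that neither agent observes the other, but both observe many earlier agents. If those agents act deterministically, they are of no use. If they explore, their actions contain a common random number. The difficulty is to use this number while the earlier agents keep exactly their prescribed correlations with everyone else.

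### 4.3 EXPRESSIVENESS GUARANTEE

**Theorem 4.3** (Arbitrary Parents, proof in Appendix A). *Let $t\ge2$, $\delta>0$ and $K\ge Ct\,\delta^{-1}\ln(qn/\delta)$. Let $G_d$ be any ADG with $|N_d(i)|\ge\min\{i-1,K\}$ for all $i$. For every $\delta$-exploring $\mu$, some $G_d$-distribution has exactly the same marginal as $\mu$ on every set of at most $t$ agents. In particular, $G_d$ is $\delta$-lossless for every CG.*

*Given these marginals and a sampler for $\mu$, Algorithm 1 finds such a distribution with probability at least $3/4$, using $(qn/\delta)^{O(t)}$ samples and arithmetic operations.*

Let $\phi(a)$ list the indicators $\mathbf 1[a_T=b]$, where $1\le|T|\le t$ and all entries of $b$ are nonzero. Its mean $\bar\phi$ under $\mu$ determines all marginals of order at most $t$.

**Algorithm 1** Sparsification by Sampling and Reweighting

1. Draw $x^1,\dots,x^M$ independently from $\mu$, with $M$ as in Appendix A.
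2. Compute the empirical mean $\hat\phi$ and covariance $\hat\Sigma$ of $\phi$.
3. Give $x^z$ the weight $w_z=\frac1M\big[1+(\phi(x^z)-\hat\phi)^\top\hat\Sigma^{-1}(\bar\phi-\hat\phi)\big]$.
4. Return the conditionals of $a_i$ given $a_{N_d(i)}$ under these weights.

*Proof Sketch.* Exploration keeps the covariance of $\phi$ well conditioned, so the weights are positive. It also makes the samples pairwise distinct on each large parent set. Every agent with such a set can therefore tell which sample is being played. □

Reweighting needs about as many samples as there are constraints, so it cannot go below $\log n$ parents. We next use far fewer samples and let each agent repair its own edges. The *leader ADG* $H_K$ has $N_d(i)=\{1,\dots,\min(i-1,K)\}$. The first $K$ agents act in turn, and all others then act in parallel.

**Theorem 4.4** (Sparse CGs, proof in Appendix A). *Let $\delta>0$ and $d\ge1$.*

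*(i) If $K\ge C\delta^{-1}\ln\big(dq\ln(qn)/\delta\big)$, then $H_K$ is $\delta$-lossless for every $d$-sparse CG.*

*(ii) If $K\ge C\delta^{-1}\ln(q/\delta)$, then $H_K$ is $\delta$-lossless for every square grid, whatever its size.*

*Proof Sketch.* The leaders' actions identify one sample from a short list whose marginals are approximately correct. Each agent plays its part of that sample, but with a small probability it redraws its action. The redraw is tilted by functions that are orthogonal to the actions of all agents but one. To first order, each tilt then moves a single marginal constraint. A contraction argument removes all errors at once. □

Equal marginals give equal values.

**Corollary 4.5** (Value Preservation, proof in Appendix A). *Fix $P$, $\gamma$, a policy $\pi$ and a graph $G_c$. Call a reward admissible if $G_c$ is a CG of its $Q^\pi$.*

*(i) If $\pi$ is $\delta$-exploring and $G_d$ is $\delta$-lossless for $G_c$, then one $G_d$-policy $\nu$ satisfies $V^\nu=V^\pi$ for all admissible rewards.*

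*(ii) Let $\pi$ and $G_c$ be arbitrary, $0<\varepsilon\le1$, and $K\ge C\varepsilon^{-1}\ln(q\ln(qn)/\varepsilon)$. Then one $H_K$-policy $\nu$ matches all pairwise marginals of $\pi$ within total variation $\varepsilon$ in each state. For all admissible rewards,*

$$\|V^\nu-V^\pi\|_\infty\le\frac{\varepsilon\,\|Q^\pi\|_c}{1-\gamma}.$$

Thus, for any constrained, max-min or multi-objective criterion built from CG-structured values, the best sparse policy is at least as good as the best exploring auto-regressive policy. The number of objectives plays no role. Conversely, losslessness is necessary for (i), as one-step games with indicator rewards show.

## 5 NECESSITY OF ACTION DEPENDENCIES

Throughout this section, $q=2$.

### 5.1 NECESSITY WITH EXPLORATION

**Theorem 5.1** (Lower Bounds, proof in Appendix B). *There is an absolute constant $\delta_0>0$ such that the following hold.*

*(i) For every $G_c$ and $\delta<1$, some $\delta$-exploring distribution cannot be matched on $G_c$ with in-degree below $\log_2(1+|\mathcal E_c|/n)$, even by an ADG chosen for that distribution.*

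*(ii) For every large $n$, there is a 2-sparse $G_c$ such that, for all $\delta\le\delta_0$,*

$$\kappa_\delta(G_c)\ge\log_2\log_2n-O(\log\log\log n).$$

*(iii) The bound in (ii) also holds for any ADG that can match all pairwise marginals of every distribution within total variation $\delta_0$.*

*Proof Sketch.* Part (i) counts dimensions. That cannot give (ii), where there are only $O(n)$ constraints. Instead, the later agents are required to play a locally testable encoding of the actions of the first few. Edge marginals then force the first few agents to approximate an arbitrary distribution on $\Theta(\log n)$ codewords. Their tables are too small to do so. □

**Corollary 5.2** (Optimal In-Degree). *Fix $0<\delta\le\delta_0$. For large $n$ and $2\le d\le(n-1)/2$,*

$$\max_{G_c\ d\text{-sparse}}\kappa_\delta(G_c)=\Theta(\log d+\log\log n),$$

*with constants depending only on $\delta$.*

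*Proof.* Combine Theorems 4.4(i) and 5.1(ii) with Theorem 5.1(i) for the graph that joins $i$ to $i+1,\dots,i+d$ modulo $n$. □

### 5.2 NECESSITY OF EXPLORATION

Following Ding et al. [2026], we call $G_d$ *compatible* with $G_c$ if it has a subgraph $G_b$ whose parent sets are cliques and whose underlying undirected graph contains $G_c$.

**Theorem 5.3** (Dependence on $\delta$, proof in Appendix B).

*(i) For $0\le\delta\le1/(3n)$, an ADG is $\delta$-lossless for $G_c$ if and only if it is compatible with $G_c$. In this range $\kappa_\delta(G_c)$ is the treewidth of $G_c$.*

*(ii) For $\delta>0$, the square grid has $\kappa_\delta\ge\min\{\sqrt n-1,(\delta^{-1}-4)/5\}$.*

*(iii) Let $n$ be large, $0<\delta\le1/2$ and $K\le n/2$. If $H_K$ is $\delta$-lossless for the complete graph, then $K=\Omega\big(\ln n/(\delta\ln(1/\delta))\big)$.*

So the factor $1/\delta$ in Theorems 4.3 and 4.4 is needed, up to logarithmic factors in $1/\delta$, until the treewidth bound takes over.

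## 6 CONCLUSION

Treewidth determines the expressiveness of ADGs when policies may have no exploration. With fixed exploration, the optimal worst-case in-degree is $\Theta(\log d+\log\log n)$, and logarithmically many parents can be chosen arbitrarily. Our constructions preserve values but not the entropy of the policy, and they may use parents that are far apart in the CG. It remains open whether constant in-degree suffices on all bounded-degree CGs.

## A PROOF OF EXPRESSIVENESS

Here $\mu$ is $\delta$-exploring with $\delta>0$, so it has full support. The symbol $\mathbb E$ denotes expectation under $\mu$.

**Lemma A.1.** *Given the actions of any set of other agents, each action of agent $i$ has probability in $[\delta/q,1-\delta/2]$. On a set of $K$ agents, two independent samples agree with probability at most $e^{-\delta K/2}$. They differ in at most four places with probability at most $5e^{-\delta\lfloor K/5\rfloor/2}$.*

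*Proof.* The lower bound follows by averaging Definition 4.1. The other $q-1$ actions then have total probability at least $\delta/2$. For the agreement bound, fix one sample and apply the chain rule to the other. Finally, samples that differ in at most four places agree on one of five fixed disjoint groups of size $\lfloor K/5\rfloor$. □

**Lemma A.2.** *Let $D\le(qn)^t$ be the dimension of $\phi$, and let $\lambda=\frac13\big(\delta/(4qn)\big)^t$. The covariance $\Sigma$ of $\phi$ under $\mu$ has smallest eigenvalue at least $\sigma:=\lambda^2/D$.*

*Proof.* Let $f=c^\top(\phi-\bar\phi)$. Choose $(T,b)$ to maximize $(2n)^{|T|}|c_{T,b}|$. Then $|c_{T,b}|\ge(2n)^{-t}\|c\|_\infty$. Fix $a_{-T}$ and consider

$$\sum_{S\subseteq T}(-1)^{|T\setminus S|}f(b_S,0_{T\setminus S},a_{-T}).$$

This equals the sum of the $c_{T',b'}$ with $T'\supseteq T$, $b'_T=b$ and $b'_{T'\setminus T}=a_{T'\setminus T}$. By the choice of $(T,b)$, its absolute value is at least

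$$|c_{T,b}|\Big(1-\sum_{j\ge1}\binom nj(2n)^{-j}\Big)\ge(2-\sqrt e)\,|c_{T,b}|\ge|c_{T,b}|/3.$$

So some $a_T$ gives $|f|\ge2^{-t}|c_{T,b}|/3$. By Lemma A.1, that $a_T$ has conditional probability at least $(\delta/q)^t$. Hence $\mathbb E|f|\ge\lambda\|c\|_\infty$, and $c^\top\Sigma c=\mathbb Ef^2\ge\lambda^2\|c\|_2^2/D$. □

**Proof of Theorem 4.3**

Put $\eta=\sigma/(6D)$ and $M=\lceil\eta^{-2}\ln(4D)\rceil$. Then $\ln M=O(t\ln(qn/\delta))$.

By Hoeffding's inequality, all products $\phi_u\phi_v$ have empirical means within $\eta$ of their expectations, except with probability $2D^2e^{-2M\eta^2}\le1/8$. This includes $\phi_u^2=\phi_u$. On this event,

$$\|\hat\phi-\bar\phi\|_2\le\sqrt D\,\eta,\qquad\|\hat\Sigma-\Sigma\|_2\le3D\eta=\sigma/2.$$

Therefore $|Mw_z-1|\le\sqrt D\cdot(2/\sigma)\cdot\sqrt D\,\eta=1/3$, and the weights are positive. Their definition gives

$$\sum_zw_z=1,\qquad\sum_zw_z\phi(x^z)=\hat\phi+\hat\Sigma\hat\Sigma^{-1}(\bar\phi-\hat\phi)=\bar\phi.$$

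So the weighted sample is a distribution $\nu$ with the required marginals.

By Lemma A.1, the samples are pairwise distinct on every parent set of size at least $K$, except with probability $nM^2e^{-\delta K/2}\le1/8$. If $|N_d(i)|\ge K$, then on the support of $\nu$ the parents' actions determine $z$, and hence $a_i$. Otherwise $i$ observes all its predecessors. In both cases $\nu(a_i|a_{<i})$ depends on $a_{<i}$ only through $a_{N_d(i)}$. The chain rule shows that $\nu$ is a $G_d$-distribution. □

We now prepare the proof of Theorem 4.4. We may assume $K<n$, since otherwise $H_K$ is dense. Orient $G_c$ with out-degrees at most $d$, and write $i\to j$ for this orientation, which is unrelated to the ADG. Set

$$\Lambda=\frac{dq^2}{\delta},\qquad\rho=\frac{\delta}{q^2\Lambda},\qquad\theta=\frac{\rho}{6K},\qquad B=\{1,\dots,q-1\}.$$

Define the following functions of a joint action $x$:

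$$y_{ib}=\mathbf 1[x_i=b],\quad\bar y_{ib}=y_{ib}-\mathbb Ey_{ib},\quad u_{ib}=\mu(b\mid x_{-i}),\quad g_{ib}=\frac{y_{ib}}{u_{ib}}-\frac{y_{i0}}{u_{i0}}.$$

Both $u_{ib}-y_{ib}$ and $g_{ib}$ have conditional mean zero given $x_{-i}$. Also $\mathbb E[g_{ib}y_{ib'}]=\mathbf 1[b=b']$ for $b,b'\in B$. Hence, for $b,b'\in B$,

$$\mathbb E[g_{ib}\bar y_{jb'}]=\mathbf 1[(i,b)=(j,b')],\qquad\mathbb E[(u_{ib}-y_{ib})\bar y_{jb'}]=0\quad(j\ne i).\tag{2}$$

The *features* of agent $i$ are $1$, $\bar y_{ib}$, $u_{ib}-y_{ib}$ and $(\delta/q)g_{ib}$, for $b\in B$. There are at most $3q$ of them, each with values in $[-1,1]$.

A *seed table* consists of a finite set of seeds $z$ and a joint action $x^{z,i}$ for each seed and agent. At seed $z$, the functions with index $i$ above are evaluated at $x^{z,i}$. Let $\hat{\mathbb E}$ denote the average over seeds.

- The table is *accurate* if $|\hat{\mathbb E}[ff']-\mathbb E[ff']|\le\theta^2$ whenever $f,f'$ are features of agents at distance at most 2 in $G_c$.
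- The table is *decodable* if the leader words $(x_i^{z,i})_{i\le K}$ of distinct seeds differ in at least five places.

**Lemma A.3.** *If an accurate and decodable table exists, then some $H_K$-distribution has exactly the marginals of $\mu$ on $G_c$.*

*Proof.*

**Step 1: Tilted redraws.** Introduce a vector $c$ of unknowns $c_{ib}$ and $c_{ib,jb'}$, for $i\to j$ and $b,b'\in B$, with $\|c\|_\infty\le\rho$. Put

$$h_{ib}=c_{ib}+\sum_{j:\,i\to j}\sum_{b'\in B}c_{ib,jb'}\,g_{jb'}\quad(b\in B),\qquad h_{i0}=-\sum_{b\in B}h_{ib}.$$

For $b\in B$, the function $h_{ib}$ is a combination of features of $i$ and its neighbors. The absolute values of its coefficients sum to at most $\Lambda\|c\|_\infty\le\delta/q^2$. Since all $u_{ib}\ge\delta/q$, the vector $v_i=u_i+h_i$ is a probability vector at each seed. So is

$$p_i=(1-\theta)y_i+\theta v_i.$$

For $b\in B$, let $e_{ib}=v_{ib}-y_{ib}$. Then $|e_{ib}|\le1$ and $p_{ib}-\mathbb Ey_{ib}=\bar y_{ib}+\theta e_{ib}$. As a combination of features, $e_{ib}$ has absolute coefficients summing to at most 2.

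**Step 2: Exact correction.** Define one residual for each unknown:

$$F_{ib}(c)=\hat{\mathbb E}[\bar y_{ib}+\theta e_{ib}],$$

$$F_{ib,jb'}(c)=\hat{\mathbb E}\big[(\bar y_{ib}+\theta e_{ib})(\bar y_{jb'}+\theta e_{jb'})\big]-\mathbb E[\bar y_{ib}\bar y_{jb'}].$$

We have $\mathbb Ee_{ib}=c_{ib}$. For $i\to j$, equation (2) gives

$$\mathbb E[e_{ib}\bar y_{jb'}]=c_{ib,jb'},\qquad\mathbb E[\bar y_{ib}e_{jb'}]=0,$$

where the second identity uses $j\not\to i$.

Write $F(c)=\theta c+E(c)$. In an edge coordinate, accuracy bounds the error of the term without $\theta$ by $\theta^2$. It bounds the error of each of the two terms linear in $\theta$ by $2\theta^3$. The quadratic term is at most $\theta^2$ in absolute value. A vertex coordinate has error at most $\theta^2+2\theta^3$. Thus $\|E(c)\|_\infty\le6\theta^2$.

Replacing $c$ by $c'$ changes the coefficients of $e_{ib}$ by at most $\Lambda\|c-c'\|_\infty$ in total. The same expansion therefore gives

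$$\|E(c)-E(c')\|_\infty\le(2\theta^3+2\theta^2)\Lambda\|c-c'\|_\infty.$$

The map $c\mapsto-E(c)/\theta$ sends the box $\|c\|_\infty\le\rho$ into itself, because $6\theta\le\rho$. Its Lipschitz constant is at most $4\theta\Lambda<1$. Its fixed point satisfies $F(c)=0$. For this $c$,

$$\hat{\mathbb E}p_{ib}=\mu(a_i=b),\qquad\hat{\mathbb E}[p_{ib}p_{jb'}]=\mu(a_i=b,a_j=b')\tag{3}$$

on all vertices and edges, for $b,b'\in B$. Normalization extends (3) to action 0.

**Step 3: Realization on $H_K$.** Draw a uniform seed $z$ and an independent set $U$ of agents, as follows. Among the leaders, $U$ equals any given pair with probability $\theta^2$, equals any given singleton with probability $\theta-(K-1)\theta^2$, and is otherwise empty. This is a distribution because $K\theta\le1$. Each other agent joins $U$ independently with probability $\theta$. The events $\{i\in U\}$ are then pairwise independent, each with probability $\theta$.

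Agents in $U$ draw independently from $v_i$, and all others play $x_i^{z,i}$. Given $z$, the actions are pairwise independent with distributions $p_i$. By (3), the marginals are exactly those required.

At most two leaders depart from the leader word of $z$. By decodability, the leaders' actions determine $z$. Given those actions, the remaining agents are therefore independent. The leaders form a dense ADG, so the joint distribution is an $H_K$-distribution. □

**Proof of Theorem 4.4**

(i) Take $M=\lceil4\theta^{-4}\ln(9qn)\rceil$ independent samples $x^z$ from $\mu$, and let $x^{z,i}=x^z$. By Hoeffding's inequality, accuracy fails with probability at most $2(3qn)^2e^{-M\theta^4/2}\le2/9$. By Lemma A.1, decodability fails with probability at most

$$\tfrac52M^2e^{-\delta\lfloor K/5\rfloor/2}.\tag{4}$$

Let $L=\ln(dq\ln(qn)/\delta)\ge\ln2$. Then $\ln M=O(L+\ln(\delta K))$. Since $\delta K\ge CL$, the bound (4) is below $1/2$. Lemma A.3 applies.

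(ii) Here $d=2$. Let $R=\lceil8/\theta^2\rceil$. For each shift $\tau\in\{0,\dots,R-1\}$, cut the grid into blocks after every row and every column congruent to $\tau$ modulo $R$. For each shift and block, draw $M$ independent joint actions from $\mu$. At seed $(\tau,z)$, each agent uses the $z$-th sample of its block.

Call a block good if its sample estimates the products of any two features of its agents within $\theta^2/2$. A block is bad with probability at most $2(3qR^2)^2e^{-M\theta^4/8}$. This is at most $1/(4KR)$ for a suitable $M=O(\theta^{-4}\ln(KqR))$.

Fix good samples for all blocks without a leader. At most $KR$ blocks remain, and they are all good with probability at least $3/4$. Two agents at distance at most 2 are separated by at most two shifts. So the table is then accurate, with error at most $\theta^2/2+4/R\le\theta^2$.

Leader words of distinct seeds are independent. Each word is a concatenation of independent marginals of $\mu$, so the proof of Lemma A.1 applies to it. Decodability thus fails with probability at most (4), with $RM$ in place of $M$. Since $\ln(RM)=O(\ln(q/\delta)+\ln(\delta K))$, this is below $1/2$. Lemma A.3 applies again. □

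**Proof of Corollary 4.5**

(i) Match the marginals of $\pi(\cdot|s)$ in every state. By (1),

$$\mathcal T_\nu V^\pi(s)=\mathbb E_{\nu(\cdot|s)}Q^\pi(s,a)=\mathbb E_{\pi(\cdot|s)}Q^\pi(s,a)=V^\pi(s).$$

Hence $V^\nu=V^\pi$.

(ii) In each state, replace each action independently by a uniform one with probability $\varepsilon/4$. The result is $(\varepsilon/4)$-exploring, and each pairwise marginal moves by at most $\varepsilon/2$ in total variation. Draw $M=\lceil q^4\varepsilon^{-2}\ln(4qn)\rceil$ samples from it.

By Hoeffding's inequality, with probability at least $7/8$ all entries of all pairwise marginals are estimated within $\varepsilon/q^2$. This adds at most $\varepsilon/2$ in total variation. By Lemma A.1, with probability at least $7/8$ the samples are distinct on the leaders. Their empirical distribution is then an $H_K$-distribution, which we take as $\nu(\cdot|s)$.

By (1), $\|\mathcal T_\nu V^\pi-V^\pi\|_\infty\le\varepsilon\|Q^\pi\|_c$. The claim follows because $\mathcal T_\nu$ is a $\gamma$-contraction. □

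## B PROOF OF NECESSITY

Here $q=2$. *Adding noise* means flipping each action independently with probability $\delta/2$, which gives a $\delta$-exploring distribution. We use two standard facts.

*Codes.* The cube $\{0,1\}^L$ contains at least $e^{L/8}$ words at pairwise distance greater than $L/4$. This follows by greedy selection, since a ball of radius $L/4$ has measure at most $e^{-L/8}$.

*Linearity test* [Blum et al., 1993, Bellare et al., 1996]. For every $Y:\mathbb F_2^M\to\mathbb F_2$ there is a linear map $\ell$ with

$$\Pr_f[Y_f\ne\ell(f)]\le\Pr_{f,g}[Y_{f\oplus g}\ne Y_f\oplus Y_g],$$

where $f,g$ are independent and uniform.

**Lemma B.1.** *Let $\xi$ be a distribution on a finite set $\mathcal C$. Let $(Y_f)$ be random bits indexed by all $f:\mathcal C\to\{0,1\}$, with $|\mathbb E[Y_fY_g]-\mathbb E_\xi[fg]|\le\varepsilon$ for all $f,g$. Then there is a random $X\in\mathcal C$, determined by $Y$, such that $\Pr[Y_f\ne f(X)]=O(\varepsilon)$ for every $f$. The distribution of $X$ is within total variation $O(\varepsilon)$ of $\xi$.*

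*Proof.* The quadratic form $(Y_f+Y_g-Y_{f\oplus g}-2Y_{fg})^2$ vanishes when $Y$ is evaluation at a point of $\mathcal C$. Its expectation is therefore at most $25\varepsilon$. It takes nonnegative integer values. So for fixed $f,g$, with probability at least $1-25\varepsilon$,

$$Y_{f\oplus g}=Y_f\oplus Y_g\qquad\text{and}\qquad Y_{fg}=Y_fY_g.$$

For each outcome of $Y$, choose $\ell$ by the linearity test. For fixed $h$ and uniform $f$, compare $Y_h$ with $Y_f\oplus Y_{f\oplus h}$, and compare each of the last two bits with the value of $\ell$. This gives $\Pr[Y_h\ne\ell(h)]\le75\varepsilon$. Consequently $\Pr[\ell(fg)\ne\ell(f)\ell(g)]\le250\varepsilon$ for all $f,g$.

Write $\ell(f)=\bigoplus_{x\in S}f(x)$. If $|S|\ge2$, the bilinear form $\ell(fg)\oplus\ell(f)\ell(g)$ is nonzero on the indicators of two distinct points of $S$. It is then nonzero on at least a quarter of all pairs. Hence $\Pr[|S|\ge2]\le1000\varepsilon$. Taking $h\equiv1$ gives $\Pr[S=\varnothing]\le76\varepsilon$.

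Let $X$ be the element of $S$ when $|S|=1$, and a fixed element otherwise. This proves the first claim. Applying it to indicators of subsets of $\mathcal C$ proves the second. □

**Proof of Theorem 5.1**

(i) The marginals on $G_c$ are specified by the $n+|\mathcal E_c|$ moments $\mathbb Ea_i$ and $\mathbb Ea_ia_j$. These monomials and the constant function are linearly independent. All distributions near the uniform one are $\delta$-exploring, so their moment vectors contain an open set.

An ADG of in-degree $k$ has at most $n2^k$ parameters, and its moments are polynomials in them. If $n2^k<n+|\mathcal E_c|$, the attainable moment vectors have measure zero. There are only finitely many ADGs, so some exploring distribution is matched by none of them.

(ii) **Step 1: The graph.** Take $m$ *core* agents. For each pair of them, add four or five *connectors*, adjacent to just those two. For every large $n$, this can be done with exactly $n$ agents and $m=\Theta(\sqrt n)$. Orienting the edges away from the connectors shows that the graph is 2-sparse.

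Set $M=\lfloor\log_2m\rfloor-1$, $L=\lceil8\ln M\rceil$ and $T=3L^2$. Fix a code $\mathcal C\subseteq\{0,1\}^L$ with $M$ words and distance greater than $L/4$. Let $G_d$ be $\delta$-lossless, with in-degree $k$ and any agent order.

An *anchor* for a core agent is the agent itself. An anchor for a connector is either of its neighbors. Among the first $T$ agents, greedily select $i_1,\dots,i_L$ with distinct anchors. If the selection stopped after $s<L$ steps, each of the first $T$ agents would be selected, or a used anchor, or a connector between two used anchors. This is impossible because $2s+5\binom s2<T$.

**Step 2: The target.** Let $\xi$ be any distribution on $\mathcal C$, and draw $x\sim\xi$. Define a joint action as follows.

- Agent $i_j$ and its anchor play $x_j$.
- For each $f:\mathcal C\to\{0,1\}$, one further core agent plays $f(x)$. Its action is denoted $Y_f$. There are enough core agents, since $2^M+L\le m$.
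- For each core pair $u,v$, two unselected connectors play $a_ua_v$ and $a_u(1-a_v)$. They exist because at most two connectors of a pair were selected.
- All other agents play 0.

Call this distribution $\mu_0$, and add noise to obtain $\mu$. Let $\nu$ be a $G_d$-distribution that matches $\mu$ on the graph.

**Step 3: Decoding.** Let $w$ be the connector that plays $a_ua_v$ under $\mu_0$. The edge marginals give $\nu(a_w=1,a_u=0)\le\delta$, and likewise for $v$. Hence

$$\mathbb E_\nu[a_ua_v]\ge\mathbb E_\nu a_w-2\delta\ge\mathbb E_{\mu_0}[a_ua_v]-3\delta.$$

The other connector gives the same inequality for $a_u(1-a_v)$. Together with the marginal of $u$, these show that $|\mathbb E_\nu[a_ua_v]-\mathbb E_{\mu_0}[a_ua_v]|\le4\delta$ for all core agents $u,v$.

Lemma B.1 now provides a random codeword $X$ whose distribution is within $O(\delta)$ of $\xi$. Let $f_j(x)=x_j$. Except with probability $O(\delta)$, agent $i_j$ agrees with its anchor, the anchor agrees with $Y_{f_j}$, and $Y_{f_j}=X_j$. By Markov's inequality, $(a_{i_1},\dots,a_{i_L})$ is within distance $L/8$ of $X$ with probability $1-O(\delta)$. In that case its nearest codeword is $X$. For $\delta\le\delta_0$, the distribution of the nearest codeword is therefore within $1/100$ of $\xi$.

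**Step 4: Counting.** This distribution depends only on the tables of the first $T$ agents, which have at most $T2^k$ entries. Round each entry to a multiple of $1/(100T)$. By coupling the agents in order, their joint distribution changes by at most $1/100$. So every $\xi$ is within $1/50$ of one of $(100T+1)^{T2^k}$ fixed distributions.

On the other hand, form $M'=\lfloor M/2\rfloor$ disjoint pairs in $\mathcal C$. A word in $\{0,1\}^{M'}$ picks one element from each pair, and defines the uniform distribution on the picked elements. A code of length $M'$ gives at least $e^{M'/8}$ such distributions at pairwise total variation greater than $1/4$. Therefore

$$T2^k\ln(100T+1)\ge M'/8.$$

Since $M=\Theta(\log n)$ and $T=O((\log\log n)^2)$, the bound follows.

(iii) Treat all $n$ agents as core agents, select the first $L$, and use $\mu_0$ as the target. The pairwise estimate in Step 3 now holds by assumption, with error $\delta_0$. The rest of the proof is unchanged. □

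For $j<i$, a *late path* from $j$ to $i$ is a path in $G_c$ whose interior agents all exceed $i$. Such paths describe the fill-in of an elimination order [Rose et al., 1976].

**Lemma B.2.** *Let $G_d$ be $\delta$-lossless with in-degree $k$. If $j\notin N_d(i)$ and there is a late path of length $l$ from $j$ to $i$, then $(k+2l)\delta\ge1$.*

*Proof.* Let the agents on the path play a common fair coin, let the others play 0, and add noise. Consider any matching $G_d$-distribution. The action $a_j$ is uniform, and $\Pr[a_i\ne a_j]\le l\delta$. No parent of $i$ lies on the path, so all its parents play 0 with probability at least $1-k\delta/2$.

Let $b$ be the action that $i$ would take, with the same private randomness, if all its parents played 0. Then $b$ is independent of $a_j$. Hence $1/2=\Pr[b\ne a_j]\le k\delta/2+l\delta$. □

**Proof of Theorem 5.3**

(i) Let $G_d$ be $\delta$-lossless. Define $G_b$ by making $j$ a parent of $i$ whenever there is a late path from $j$ to $i$. Since $k+2l<3n$, Lemma B.2 gives $G_b\subseteq G_d$. Every edge of $G_c$ is a late path. If $j<j'$ are parents of $i$ in $G_b$, the union of their late paths contains a late path from $j$ to $j'$. So the parent sets of $G_b$ are cliques, and $G_d$ is compatible.

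The converse is the junction tree argument. Given $G_b$, put $\nu(a)=\prod_i\mu(a_i|a_{N_b(i)})$, with arbitrary conditionals on null events. A nonempty set $N_b(i)$ is contained in $N_b(j)\cup\{j\}$, where $j=\max N_b(i)$. By induction on $i$, the distributions $\nu$ and $\mu$ agree on each $N_b(i)\cup\{i\}$, and hence on all vertices and edges. The least in-degree of a compatible ADG is the treewidth [Koller and Friedman, 2009].

(ii) Suppose $k\le\sqrt n-2$, and take a $(k+2)\times(k+2)$ subgrid. Among its rows and columns, choose one whose earliest agent $i$ is as late as possible. By symmetry, assume it is a row. Each of the $k+1$ columns that avoid $i$ then contains an agent earlier than $i$.

Walk from $i$ along the row to such a column, and then along the column toward that agent. Stop at the first agent earlier than $i$. This gives $k+1$ late paths with distinct endpoints, each of length at most $2(k+1)$. One endpoint is not a parent of $i$. Lemma B.2 gives $(5k+4)\delta\ge1$.

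(iii) Let the leaders play 0. Form $m=\lfloor(n-K)/2\rfloor$ pairs of other agents, and let each pair play its own common fair coin. A leftover agent plays 0. Add noise, and let $\nu$ be a matching $H_K$-distribution.

Let $W$ be the leaders' joint action. Write the actions of pair $j$ as $s_j,s_j'\in\{\pm1\}$, and put $\alpha_j(W)=\mathbb E_\nu[s_j|W]$. Conditional independence gives

$$(1-\delta)^2=\mathbb E_\nu[s_js_j']\le\mathbb E_\nu|\alpha_j|,$$

so $\mathbb E_\nu\alpha_j^2\ge1/16$.

The $s_j$ are orthonormal under $\nu$. Bessel's inequality for the indicator of $\{W=w\}$ gives $\sum_j\alpha_j(w)^2\le1/\nu(w)$. The sum is also at most $m$. Hence

$$m/16\le\sqrt m+m\Pr\big[\nu(W)<m^{-1/2}\big].$$

For large $n$, the last probability is at least $1/32$, so $W$ has entropy at least $(\ln m)/64$. Each leader plays 1 with probability $\delta/2$, so this entropy is $O(K\delta\ln(1/\delta))$. The bound follows. □
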